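# Resonant line search and the worst-case rate of the homotopy linearized augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** The homotopy linearized augmented Lagrangian method (HoLAL) takes one backtracking gradient step per iteration while its penalty weight grows. Under uniform regularity, its best squared gradient norm after $K$ iterations is $\widetilde O(K^{-1/2})$. We determine how far this exponent can be improved for smooth equality-constrained problems whose iterates stay in a regular region. In general it cannot be improved, even with two variables and one constraint. However, if all singular values of the constraint Jacobian equal one constant on the feasible set, as in the Burer–Monteiro formulation of max-cut, the unmodified algorithm attains $\widetilde O(K^{-3/4})$, and this exponent is also tight. The faster rate is proved for all but countably many backtracking factors, including every rational factor other than $1/2$. It comes from a resonance between the growing penalty and the fixed grid of trial steps.

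**Keywords** Augmented Lagrangian · Backtracking · Lower bounds · Non-convex

## 1 Introduction

This paper concerns the program

$$\min_x f(x)\quad\text{subject to}\quad A(x)=0, \tag{1}$$

where $f:\mathbb R^d\to\mathbb R$ and $A:\mathbb R^d\to\mathbb R^m$ have Lipschitz derivatives. Its augmented Lagrangian is

$$\mathcal L_\beta(x,y)=f(x)+\langle y,A(x)\rangle+\frac\beta2\|A(x)\|^2 .$$

The HoLAL algorithm of [1] alternates a gradient step on $\mathcal L_{\beta_k}(\cdot,y_k)$ with a small dual step, and lets $\beta_k$ grow like $\sqrt k\log k$. The primal step size $\gamma_k$ is found by backtracking. A nonsmooth term is also allowed in [1]; here we treat the smooth case.

The analysis in [1] uses the estimate $\gamma_k\gtrsim1/\beta_k$, and concludes that some gradient among the first $K$ has squared norm $O(\beta_K/K)$. Steps of order $1/\beta_k$ are described there as typical. This is plausible, because the curvature normal to the constraints has order $\beta_k$ at every iterate. A small example shows that the line search can nevertheless do much better.

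**Vignette: a resonant grid.** Take $f(\xi,z)=-p\xi$, $A(\xi,z)=z$ and $y=0$, and freeze $\beta$. The gradient is $(-p,s)$ with $s=\beta z$. Put $q=\gamma\beta$ and $u=p^2/s^2$. The line search selects the largest available $q\le1+u$, after which

$$u\ \longmapsto\ \frac{u}{(q-1)^2}. \tag{2}$$

Suppose that the available values of $q$ are $(1-\eta)10^j$, with $\eta^{-2}=10^{10.5}$. Starting from $u=2\cdot10^5$, the selected values are approximately

$$10^5,\ 1,\ 10^5,\ 1,\ 10^6,\ 1,\ 10^4,\ 1,\ 10^7,\ 1,\ 10^3,\ \dots$$

The step $q=1-\eta$ nearly removes the normal component of the gradient, which permits a long step. Because $10.5$ is a half-integer, rounding to the grid then pushes every second long step upward, until $q$ approaches $\eta^{-2}$. For $\eta\approx\beta^{-1/2}$, this gives steps $\gamma$ of nearly constant size.

With a fixed penalty, this behavior requires a coincidence. A slowly growing penalty must pass through the coincidence again and again.

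**Contributions.** We turn this observation into a worst-case guarantee and prove lower bounds that match it. Call the constraints *isotropic* if $\mathrm DA\,\mathrm DA^\top$ is a fixed multiple of the identity on the feasible set (Definition 1 gives the quantitative form). Under the regularity and boundedness conditions of Assumption 1, the worst case of the smallest squared gradient norm in $K$ iterations is as follows.

| Constraints | Upper bound | Lower bound | Schedule of [1] |
|---|---|---|---|
| Uniformly regular | $O(\beta_K/K)$, from [1] | $\Omega(\beta_K/K)$, Theorem 2 | $\widetilde\Theta(K^{-1/2})$ |
| Also isotropic | $O(\sqrt{\beta_K}\log^3K/K)$, Theorem 1 | $\Omega(\sqrt{\beta_K}/K)$, Theorem 2 | $\widetilde\Theta(K^{-3/4})$ |

The lower bounds hold for every backtracking factor $\theta$ and every schedule $\beta_k\propto k^b\log(k+1)$ with $0<b<1$. The isotropic upper bound requires $b<2/3$ and excludes countably many values of $\theta$. The only rational one is $1/2$, and we leave that case open.

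## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on the parameters of the algorithm, on $\|y_1\|$, and on the constants $\lambda,\nu,a,\kappa$ introduced below. A tilde hides powers of a logarithm.

**The algorithm.** We state HoLAL without its stopping test and with a free exponent $b$. The choice in [1] is $b=1/2$, and (3) is the line search [1, (23)] in the smooth case.

> **Algorithm 1 (HoLAL).** Fix $\beta_1,\sigma_1,\gamma_0>0$, $\theta,b\in(0,1)$, and $x_1,y_1$. For $k=1,2,\dots$:
>
> 1. Set $\beta_k=\beta_1k^b\log(k+1)/\log2$ and $G_k=\nabla_x\mathcal L_{\beta_k}(x_k,y_k)$.
> 2. Let $\gamma_k$ be the largest $\gamma\in\{\gamma_0\theta^i:i\ge0\}$ with
> $$\mathcal L_{\beta_k}(x_k-\gamma G_k,y_k)\le\mathcal L_{\beta_k}(x_k,y_k)-\frac\gamma2\|G_k\|^2. \tag{3}$$
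> 3. Set $x_{k+1}=x_k-\gamma_kG_k$.
> 4. Set $y_{k+1}=y_k+\sigma_{k+1}A(x_{k+1})$, where
> $$\sigma_{k+1}=\sigma_1\min\left(\frac1{\sqrt{k+1}},\ \frac{\|A(x_1)\|}{\|A(x_{k+1})\|}\cdot\frac{\log^22}{(k+1)\log^2(k+2)}\right).$$
> If $A(x_{k+1})=0$, set $y_{k+1}=y_k$.

These rules give

$$\log\frac{\beta_{k+1}}{\beta_k}\asymp\frac1k,\qquad \|y_{k+1}-y_k\|\le\frac{\sigma_1\|A(x_1)\|}{k},\qquad\sum_k\|y_{k+1}-y_k\|\le\sigma_1\|A(x_1)\|. \tag{4}$$

**Assumption 1** The maps $\nabla f$ and $\mathrm DA$ are $\lambda$-Lipschitz on $\mathbb R^d$. At every iterate, $|f|$, $\|\nabla f\|$, $\|A\|$ and $\|\mathrm DA\|$ are at most $\lambda$, and

$$\|\mathrm DA(x_k)^\top v\|\ge\nu\|v\|\qquad\text{for all }v\in\mathbb R^m, \tag{5}$$

where $\nu>0$.

Condition (5) is the uniform regularity of [1] in the smooth case, imposed only along the iterates.

**Basic estimates.** The next lemma is essentially the analysis of [1]. Appendix C proves it under our assumptions.

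**Lemma 1** *Under Assumption 1,*

$$\gamma_k\ge\frac c{\beta_k},\qquad\beta_k\|A(x_k)\|\le C(1+\|G_k\|),\qquad\sum_{k\ge1}\gamma_k\|G_k\|^2\le C .$$

*In particular, some $k\in[K/2,K]$ satisfies $\|G_k\|^2\le C\beta_K/K$ and $\|A(x_k)\|\le C/\beta_K$.*

## 3 Isotropy and Admissible Grids

A single step can remove the whole normal component of the gradient if all normal directions have the same curvature. This motivates our condition on the constraints.

**Definition 1 (Isotropy)** The constraints are *isotropic*, with constant $a>0$, if at every iterate

$$\|\mathrm DA(x_k)\mathrm DA(x_k)^\top-aI\|\le\lambda\|A(x_k)\|. \tag{6}$$

**Examples.** Linear constraints with orthonormal rows satisfy (6) everywhere. So do the orthogonality constraints $A(U)=U^\top U-I$, with values in the symmetric matrices, since $\mathrm DA\,\mathrm DA^\top[V]=4V+2(AV+VA)$.

The motivating application of [1] is the Burer–Monteiro factorization [2]. For max-cut, all our hypotheses on the iterates can be verified in advance, as shown in Appendix D.

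**Proposition 1** *Let $f(U)=\langle H,UU^\top\rangle$ and $A(U)=\operatorname{diag}(UU^\top)-\mathbf 1$ for $U\in\mathbb R^{n\times r}$. Suppose that*

$$\|A(U_1)\|\le\tfrac14,\qquad\beta_1\ge64\,(n\|H\|+\|y_1\|+\sigma_1).$$

*Then Assumption 1 and (6) hold with $\nu=\sqrt2$, $a=4$, and a constant $\lambda$ depending only on $n$ and $\|H\|$.*

**The backtracking factor.** We also need to exclude cycles of (2) that never use the step $q\approx1$.

**Definition 2 (Admissibility)** The factor $\theta\in(0,1)$ is *admissible* if no nonempty finite product of the numbers $\theta^{-j}-1$, $j\ge1$, equals $1$. Repeated factors are allowed.

Every $\theta<1/2$ is admissible, since all the factors then exceed $1$. If $\theta$ is not admissible, then $1/\theta\in(1,2]$ is a root of a monic integer polynomial. Hence only countably many values are excluded, and the only rational one is $1/2$.

## 4 Convergence Rate under Isotropy

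Our main upper bound is proved in Appendix A.

**Theorem 1 (Faster rate of HoLAL)** *Suppose that Assumption 1 holds, the constraints are isotropic, $\theta$ is admissible, and $0<b<2/3$. For every $K\ge2$, some $k\in[cK,K]$ satisfies*

$$\|G_k\|^2\le C\,\frac{\sqrt{\beta_K}\,\log^3K}{K},\qquad\|A(x_k)\|\le\frac C{\beta_K}.$$

**Convergence rates.** For the schedule of [1], the squared gradient norm improves from $\widetilde O(K^{-1/2})$ to $\widetilde O(K^{-3/4})$, with the same feasibility guarantee. The result is deterministic, and the algorithm does not need to know $a$.

**Where the progress is made.** Call a penalty weight $\beta_*$ *resonant* if $1/(a\beta_*)$ is a trial step. The proof uses only about $K/(\sqrt{\beta_K}\log K)$ iterations, located shortly before a resonance. It gives no improved bound on the last iterate.

**The factor $1/2$.** Near a resonance, this grid also contains a step $q\approx2$. That step almost exactly reflects the normal component of the gradient, so the line search can repeat it for a long time. Our proof breaks down there, and we do not know the worst-case isotropic rate for $\theta=1/2$.

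## 5 Lower Bounds

Neither exponent can be improved. The construction is in Appendix B.

**Theorem 2 (Lower bounds for HoLAL)** *Fix any parameters $\beta_1,\sigma_1,\gamma_0,\theta,b$ of Algorithm 1, and any $\kappa\ge1$. There are $\lambda,c,K_0>0$ such that, for every $K\ge K_0$, some instance of (1) with $d=2$ and $m=1$ has the following properties.*

*The run from $x_1=0$, $y_1=0$ satisfies Assumption 1 with $\nu=1$. On the feasible set, $1\le\|\nabla A\|\le\kappa$. Moreover:*

1. *If $\kappa=1$, then $A$ is linear, hence isotropic, and $\min_{k\le K}\|G_k\|^2\ge c\sqrt{\beta_K}/K$.*
2. *If $\kappa>1$, then $\min_{k\le K}\|G_k\|^2\ge c\beta_K/K$.*

**A jump in the exponent.** An arbitrarily small variation in the norm of the Jacobian restores the rate of [1]. The gain in Theorem 1 is therefore not a consequence of good conditioning alone.

**The instances.** The objective depends on $K$, but its constants do not. The starting point is feasible, so Step 4 keeps the multiplier at zero, which is the correct multiplier for the unperturbed objective in Appendix B.

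**Tuning the homotopy.** The theorems also identify the best exponent $b$ for the usual KKT residual; see Appendix E.

**Corollary 1** *Let $R_K=\min_{k\le K}(\|G_k\|+\|A(x_k)\|)$, and suppose that Assumption 1 holds.*

1. *The choice $b=1/3$ gives $R_K=\widetilde O(K^{-1/3})$.*
2. *For isotropic constraints and admissible $\theta$, the choice $b=2/5$ gives $R_K=\widetilde O(K^{-2/5})$.*

*For every $b\in(0,1)$ and all large $K$, there are instances with $R_K\ge cK^{-1/3}$ and isotropic instances with $R_K\ge cK^{-2/5}$. Their constants do not depend on $K$.*

The corresponding iteration counts for accuracy $\epsilon$ are $\widetilde\Theta(\epsilon^{-3})$ and $\widetilde\Theta(\epsilon^{-5/2})$.

## 6 Related Works

Regularity conditions like (5) underlie the inexact augmented Lagrangian methods of [3, 4] and the single-loop method of [5]. The latter two reach an $\epsilon$-KKT point with $\widetilde O(\epsilon^{-3})$ gradient evaluations. Recent work accelerates a single-loop method by extrapolating its multiplier [6].

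For smooth regular constraints, $O(\epsilon^{-2})$ iterations are attained by Riemannian gradient descent [7] and by the fixed-penalty method of [8]. Corollary 1 does not improve on those algorithms. It shows that plain backtracking with a growing penalty can beat $\epsilon^{-3}$, and by exactly which exponent.

Algorithm-specific lower bounds for perturbed gradient descent–ascent appear in [9], for prescribed step sizes. Theorem 2 must also control the long steps that a line search accepts. Its final step, fitting a smooth function to a prescribed run, follows the approach of Cartis, Gould and Toint [10].

It is well known that short steps can remove stiff components and make long steps possible. Designed schedules exploit this for separated spectra [11, 12] and for smooth convex functions [13]. On quadratics, exact line search zigzags [14], while relaxed or random variants can be much faster [15, 16, 17]. These dynamical studies are the closest precedents for (2). Armijo's rule is also provably faster when the local smoothness constant decreases along the run [18]. In our setting that constant has order $\beta_k$ throughout. We know of no earlier worst-case acceleration caused by rounding to the backtracking grid.

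## A Proof of Theorem 1

For bounded $K$, the claim follows by enlarging $C$. We therefore take $K$ large throughout. Set

$$\Theta=1/\theta,\qquad\beta=\beta_K,\qquad L=\lfloor\log_\Theta\beta\rfloor\asymp\log K,\qquad\delta=\frac1{50L}.$$

**Choice of a block.** Let $\beta_*\in(\theta\beta,\beta]$ be such that $a\gamma_0\beta_*$ is an integer power of $\Theta$. With $\eta_k=1-\beta_k/\beta_*$, we can write

$$q_k:=a\beta_k\gamma_k=(1-\eta_k)\Theta^{j_k},\qquad j_k\in\mathbb Z.$$

Consider the indices for which $\eta_k>0$ and

$$L+\tfrac12+\delta\ \le\ -2\log_\Theta\eta_k\ \le\ L+\tfrac12+2\delta. \tag{7}$$

They are consecutive and satisfy $\eta_k\asymp\beta^{-1/2}$. They lie in $[cK,K]$, because $\theta\beta/2\le\beta_k<\beta$.

Condition (7) confines $\eta_k$ to an interval of length $\asymp\delta\beta^{-1/2}$. By (4), $\eta_k$ changes by $O(1/K)$ per iteration. There are therefore at least $cK/(\sqrt\beta L)$ such indices.

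Split them into blocks of length $250L$. By Lemma 1, some block $\mathcal B$ satisfies

$$\gamma_k\|G_k\|^2\le\Delta:=C\frac{\sqrt\beta L^2}K\qquad(k\in\mathcal B). \tag{8}$$

We may assume $\Delta\ge\sqrt\beta/K$. Since $b<2/3$, we also have $\beta\Delta\le K^{-c}$.

Put $\bar\gamma=\tau\delta$, where $\tau\in(0,1)$ is a small constant fixed below. Implicit constants will not depend on $\tau$, although the threshold for $K$ may. We shall derive a contradiction from

$$\gamma_k\le\bar\gamma\quad\text{and}\quad\|G_k\|^2>\Delta\qquad\text{for all }k\in\mathcal B. \tag{9}$$

If (9) fails at $k$, then (8) gives $\|G_k\|^2\le\Delta/\bar\gamma$. Together with Lemma 1, this proves the theorem.

**Reduction to one variable.** Write $J_k=\mathrm DA(x_k)$, and let $\Pi_k$ be the orthogonal projection onto the range of $J_k^\top$. Define

$$s_k=\|\Pi_kG_k\|,\qquad p_k=\|(I-\Pi_k)G_k\|,\qquad u_k=p_k^2/s_k^2.$$

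Call step $k$ *short* if $j_k=0$, and *long* if $j_k\ge1$.

**Lemma 2** *Assume (8) and (9), and let $k,k+1\in\mathcal B$. Then $s_k>0$, step $k$ is short or long, and*

$$(1-C\gamma_k)\,q_k\le1+u_k\le(1+C\gamma_k)\,\Theta q_k. \tag{10}$$

*A short step has $s_k\asymp\|G_k\|$ and $s_{k+1}\le2\eta_ks_k$. If the step is long, or is short with $u_k\ge1/\beta$, then*

$$u_{k+1}=\frac{u_k}{(q_k-1)^2}\,\bigl(1+O(\bar\gamma)\bigr). \tag{11}$$

*Proof.* Let $w_k=y_k+\beta_kA(x_k)$, so that $G_k=\nabla f(x_k)+J_k^\top w_k$. On $\mathcal B$, Lemma 1, (6) and (8) give

$$\|G_k\|^2\le C\beta\Delta\le1,\qquad\|A(x_k)\|\le\frac C\beta,\qquad\|w_k\|\le C,\qquad J_k^\top J_k=a\Pi_k+O(1/\beta).$$

Since $\gamma_k<\gamma_0$, the step $\gamma_k$ passes (3) and the step $\Theta\gamma_k$ fails it. For either of these values $\gamma$, set $e=A(x_k-\gamma G_k)-A(x_k)$. Then

$$\mathcal L_{\beta_k}(x_k-\gamma G_k,y_k)-\mathcal L_{\beta_k}(x_k,y_k)=-\gamma\|G_k\|^2+\frac{\beta_k}2\|e\|^2+O(\gamma^2\|G_k\|^2).$$

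So (3) compares $\beta_k\|e\|^2/(\gamma\|G_k\|^2)$ with a number $1+O(\gamma)$. We have $e=-\gamma J_kG_k+O(\gamma^2\|G_k\|^2)$ and $\beta\gamma\|G_k\|^2\le C$. It follows that

$$\frac{\sqrt{\beta_k}\,\|e\|}{\sqrt\gamma\,\|G_k\|}=\sqrt{a\beta_k\gamma}\,\frac{s_k}{\|G_k\|}\bigl(1+O(1/\beta)\bigr)+O(\gamma).$$

Because $1/\beta\le C\gamma_k$, the two outcomes of the test give $s_k>0$ and (10).

If $j_k\le-1$, then $\gamma_k\le C/\beta$, and (10) implies $1\le(1+C/\beta)(1-\eta_k)$. This is impossible, since $\eta_k\asymp\beta^{-1/2}$.

Now let $h_k=\gamma_k\|G_k\|$. By (4) and the bound on $\|A(x_{k+1})\|$,

$$w_{k+1}-w_k=-\beta_k\gamma_kJ_kG_k+O(\beta h_k^2+1/K).$$

Also $G_{k+1}-G_k=J_k^\top(w_{k+1}-w_k)+O(h_k)$, and (5) gives $\|\Pi_{k+1}-\Pi_k\|\le Ch_k$. Finally, $(I-\Pi_k)G_k=(I-\Pi_k)\nabla f(x_k)$. These facts yield

$$s_{k+1}=|1-q_k|s_k+O(h_k+\beta h_k^2+1/K),\qquad p_{k+1}=p_k+O(h_k). \tag{12}$$

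For a short step, (10) gives $s_k\asymp\|G_k\|$, and $h_k\le Cs_k/\beta$. Relative to $\eta_ks_k$, the first error in (12) is

$$O\Bigl(\beta^{-1/2}+\frac{\sqrt\beta}{K\sqrt\Delta}\Bigr)=O\bigl(\beta^{-1/2}+\sqrt\Delta\bigr)=O(K^{-c}).$$

If $u_k\ge1/\beta$, then also $h_k/p_k\le C\beta^{-1/2}$.

For a long step, $u_k\asymp q_k\asymp q_k-1$. Hence $p_k\asymp\|G_k\|$ and $(q_k-1)s_k\asymp\sqrt{\beta\gamma_k}\,\|G_k\|$. The first relative error in (12) is now

$$O\Bigl(\beta^{-1/2}+\sqrt{\beta\Delta}+\frac1{K\sqrt\Delta}\Bigr)=O(K^{-c}),$$

and the second is $O(\gamma_k)$. Since $K^{-c}\le\bar\gamma$ for large $K$, the remaining claims follow. ∎

Set $v_k=\log_\Theta u_k$ and $\ell_j=\log_\Theta(\Theta^j-1)$. For a long step, Lemma 2 reads

$$\ell_{j_k}-O(\bar\gamma)\le v_k\le\ell_{j_k+1}+O(\bar\gamma),\qquad v_{k+1}=v_k-2\ell_{j_k}+O(\bar\gamma). \tag{13}$$

**Lemma 3** *Assume (8) and (9). Every run of consecutive short steps in $\mathcal B$, and every run of consecutive long steps, has length at most $C$.*

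*Proof.* At a short step, $cK^{-1/2}\le s_k\le1$ and $s_{k+1}\le K^{-c}s_k$. This bounds the runs of short steps.

Suppose that $R+1$ consecutive steps are long, and relabel them $0,\dots,R$. Here $R$ is a constant to be chosen. By (13), $v_{n+1}$ lies within $O(\bar\gamma)$ of $T_{j_n}$, where

$$T_j=[-\ell_j,\ \ell_{j+1}-2\ell_j].$$

For $j\ge2$ we have $(\Theta^{j+1}-1)(\Theta^{j-1}-1)<(\Theta^j-1)^2$, so $T_j$ lies strictly to the left of $T_{j-1}$. In particular, $v_1,\dots,v_R$ are bounded above. They are bounded below by (13). Thus $|v_n|\le B$ and $j_n\le\bar j$ for $1\le n\le R$, where $B$ and $\bar j\ge2$ depend only on $\theta$.

Let $3\rho>0$ be the least distance between two of $T_1,\dots,T_{\bar j}$, and put $P_0=\lceil2B/\rho\rceil$. Two of $v_{R-P_0},\dots,v_R$ are within $\rho$ of each other. Call them $v_{n-P}$ and $v_n$, with $1\le P\le P_0$.

We now argue backward from $n$. If $|v_i-v_{i-P}|\le2\rho$ and $i-P\ge2$, the separation of the intervals forces $j_{i-1}=j_{i-1-P}$. Then (13) gives

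$$v_{i-1}-v_{i-1-P}=v_i-v_{i-P}+O(\bar\gamma).$$

The accumulated error is $O(R\bar\gamma)$, which is less than $\rho$ for large $K$. Hence $j_1,\dots,j_{n-1}$ has period $P$.

By admissibility, $|\ell_{j_1}+\dots+\ell_{j_P}|\ge\mu>0$. The constant $\mu$ depends only on $\theta$, because finitely many such sums are possible. There are at least $R/P_0-3$ complete periods, so summing (13) gives

$$2B\ge2\mu(R/P_0-3)-O(R\bar\gamma).$$

This is false for a large enough constant $R$. ∎

**Alternation.** By Lemma 3, among the first $C$ iterations of $\mathcal B$ there is a long step $k$ followed by a short step. Equation (11) gives $u_{k+1}\asymp1/q_k$, so $u_{k+1}\ge c/(\beta\bar\gamma)\ge1/\beta$. A second application gives

$$u_{k+2}\asymp\beta/q_k\ge c/\bar\gamma.$$

So step $k+2$ is long, with $q_{k+2}\ge c/\bar\gamma$. Then $u_{k+3}=O(\bar\gamma)$, and step $k+3$ is short. By induction, long and short steps alternate for the rest of the block.

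Relabel the long steps $k+2,k+4,\dots$ as $n=0,1,\dots,104L$. They fit inside $\mathcal B$. Each has $c/\bar\gamma\le q\le a\beta\bar\gamma$. Consequently $0\le j_n\le L$, and $\ell_j=j+O(\bar\gamma)$ for $j\in\{j_n,j_n+1\}$.

The short step between two long steps adds $-2\log_\Theta\eta+O(\bar\gamma)$ to $v$. Choose $\tau$ so that the total error per pair of steps is at most $\delta/2$. Then (7) and (13) give

$$j_n-\delta\le v_n\le j_n+1+\delta,\qquad v_{n+1}=v_n-2j_n+L+\tfrac12+d_n, \tag{14}$$

where $\frac1{100L}\le d_n\le\frac1{20L}$.

**Drift.** Let $\psi_n=v_0+d_0+\dots+d_{n-1}$, and write $\{\cdot\}$ for the fractional part. By (14), $v_n\equiv\psi_n+n/2\pmod1$.

The bounds on $d_n$ provide an $n_0\le100L$ with $\frac18\le\{\psi_{n_0}\}\le\frac18+\frac1{20L}$. Hence

$$\tfrac18\le\{\psi_n\}\le\tfrac38\qquad(n_0\le n\le n_0+4L).$$

In this range $v_n$ is at least $1/8$ away from the integers, so $j_n=\lfloor v_n\rfloor$.

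Let $n$ be even, with $n$ and $n+2$ in this range. Then $v_n=j_n+\{\psi_n\}$, and (14) gives successively

$$v_{n+1}=L-j_n+\tfrac12+\{\psi_{n+1}\},\qquad j_{n+1}=L-j_n,\qquad v_{n+2}=j_n+1+\{\psi_{n+2}\}.$$

Thus $j_{n+2}=j_n+1$. This happens at least $2L-1$ times in succession, contradicting $0\le j_n\le L$. So (9) is false, which proves Theorem 1. ∎

## B Proof of Theorem 2

We first analyze a reference run on a linear objective, in which the gradient is occasionally perturbed. We then realize the perturbations by a smooth objective.

**The constraint.** By decreasing $\kappa$ if necessary, assume $\kappa^2<\Theta=1/\theta$.

Let $\chi:\mathbb R\to[-2,2]$ be smooth, odd and nondecreasing, equal to the identity on $[-1,1]$, and constant on $[3,\infty)$. Let $\alpha:\mathbb R\to[1,\kappa]$ be smooth and $4$-periodic, equal to $1$ on $[0,1]$ and to $\kappa$ on $[2,3]$. The translates of these two intervals by multiples of $4$ are called *plateaus*. If $\kappa=1$, the whole line counts as one plateau.

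For $x=(\xi,z)$, define

$$A(\xi,z)=z+(\alpha(\xi)-1)\chi(z).$$

The first and second derivatives of $A$ are bounded, $\partial_zA\ge1$, and $|A|\ge|z|$. For $|z|\le1$ we have $A=\alpha(\xi)z$. The feasible set is $\{z=0\}$, where $\|\nabla A\|=\alpha(\xi)$.

**The reference run.** Use the objective $-p\xi$, where $p>0$ will tend to zero as $K$ grows. Start at $x_1=0$, $y_1=0$, so that $y_k=0$ for all $k$.

The first paragraph of Appendix C gives a constant $c_1\in(0,1]$ such that $\gamma_k\ge c_1/\beta_k$ at every unperturbed iteration with $|A(x_k)|\le1$. Choose a constant $k_0$ such that

$$\gamma_0\beta_k\ge4/\sqrt\theta,\qquad\beta_{k+1}/\beta_k\le1+c_1/2\qquad(k\ge k_0).$$

Call iteration $k\ge k_0$ *flat* if $[\xi_k,\xi_k+\gamma_0p]$ lies in a plateau. In this appendix, set

$$s_k=\beta_k\alpha(\xi_k)^2z_k,\qquad Q_k=\gamma_0\beta_k\alpha(\xi_k)^2,\qquad c_0=\sqrt\theta/2.$$

A flat iteration is *tiny* if $|s_k|\le p/Q_k$, *large* if $|s_k|\ge c_0p$, and *medium* otherwise.

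If iterations $k-3,\dots,k$ are all flat and tiny, we *kick* iteration $k$. This means that we replace the $z$-component $s_k$ of $G_k$ by $\tilde s_k=\pm p/Q_k$, with $s_k\tilde s_k\le0$. Function values are left unchanged.

A kicked iteration accepts the full step $\gamma_0$. Indeed, (3) reduces to $(Q_k+1)\tilde s_k^2-2s_k\tilde s_k\le p^2$, which holds because $Q_k\ge4$. After the kick,

$$|s_{k+1}|\ge|s_k-Q_k\tilde s_k|\ge p. \tag{15}$$

**The run stays near the feasible set.** Let $E_k=\beta_kA(x_k)^2/2$ and $M=6\gamma_0/c_1$. We claim that $E_k\le Mp^2$ for all $k$. Up to $k_0$ we have $z_k=0$.

Suppose that the claim holds at $k\ge k_0$. For small $p$, it implies $|z_k|\le|A(x_k)|\le1/2$. The $\xi$-component of $G_k$ is $-p+O(E_k)$, so

$$-\tfrac32p\le(G_k)_\xi\le-\tfrac12p. \tag{16}$$

Without a kick, $\|G_k\|^2\ge2\beta_kE_k$, and (3) gives

$$E_{k+1}\le(1+c_1/2)\bigl((1-c_1)E_k+2\gamma_0p^2\bigr)\le Mp^2.$$

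At a kick, $E_k\le\gamma_0p^2$, and (3) gives $E_{k+1}\le\frac32\cdot3\gamma_0p^2\le Mp^2$. So the claim and (16) hold throughout.

**Step sizes on a plateau.** Measure the distance to resonance by

$$\eta_k=\min_{i\in\mathbb Z}|1-\theta^iQ_k|\asymp\operatorname{dist}(\log_\Theta Q_k,\mathbb Z).$$

Note that $\eta_k<1$.

**Lemma 4** *If iterations $k-4,\dots,k$ are flat, then for some $j\in[k-4,k]$,*

$$\gamma_k\le\min\Bigl(\gamma_0,\frac C{\beta_j\eta_j^2}\Bigr).$$

*Proof.* Consider an unkicked flat iteration, drop its index, and put $q=\gamma\beta\alpha^2$. If the trial point has $|z|\le1$, then (3) is equivalent to

$$(q-1)s^2\le p^2. \tag{17}$$

This applies to the accepted step, and to every trial step when $|s|\le p$. The next value $s^+$ satisfies $|s^+|\ge|1-q|\,|s|$.

An unkicked tiny iteration takes the full step by (17), so $|s^+|\ge|s|$.

A medium iteration gives $|s^+|\ge c_0p$. If it takes the full step, then $|s^+|\ge(Q-1)p/Q\ge c_0p$. Otherwise $q/\theta$ fails (17). Then $q>\theta p^2/s^2>4$, and $|s^+|\ge\frac34\theta p^2/|s|\ge c_0p$.

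Together with (15), this shows that any five consecutive flat iterations include a large one. Let $j$ be the last large iteration in $[k-4,k]$. Then $|s_{j+1}|\ge c_0\eta_jp$, and $|s|$ does not decrease at tiny or medium iterations. Therefore $|s_k|\ge c_0\eta_jp$.

Finally, $\gamma_k\beta_k\le1+p^2/s_k^2$. This follows from (17) without a kick, and from $|s_k|\le p/Q_k$ at a kick. ∎

**Distance travelled when $\kappa=1$.** All iterations from $k_0$ on are flat. For $j\in[n,2n)$, the numbers $\log_\Theta Q_j$ are $(c/n)$-separated and lie in an interval of length $C$, by (4). Hence

$$\sum_{n\le j<2n}\min\Bigl(1,\frac1{\beta_j\eta_j^2}\Bigr)\le C+C\sum_{i\ge1}\min\Bigl(1,\frac{n^2}{\beta_ni^2}\Bigr)\le C\Bigl(1+\frac n{\sqrt{\beta_n}}\Bigr).$$

Summing over dyadic $n$ and using Lemma 4, we obtain

$$\xi_{K+1}\le CpK/\sqrt{\beta_K}. \tag{18}$$

**Distance travelled when $\kappa>1$.** Put $4\rho=\operatorname{dist}(\log_\Theta\kappa^2,\mathbb Z)>0$. Divide $[k_0,K]$ into $O(\log K)$ epochs, in each of which $\log_\Theta\beta_k$ varies by at most $\rho$.

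At the start of an epoch, one of $\log_\Theta(\gamma_0\beta_k)$ and $\log_\Theta(\gamma_0\beta_k\kappa^2)$ is at least $2\rho$ away from $\mathbb Z$. Throughout the epoch, plateaus of the corresponding type have $\eta_k\ge c$.

Suppose that the run crosses such a plateau within the epoch. Its entry, its exit and its first four flat steps cover at most $7\gamma_0p\le1/2$ of the plateau. By Lemma 4, each remaining step advances $\xi$ by at most $Cp/\beta_k$. So $\sum p/\beta_k\ge c$ over the crossing.

An advance by a distance $t$ crosses at least $t/4-2$ such plateaus. Summing over epochs gives

$$\xi_{K+1}\le C\Bigl(\log K+p\sum_{k\le K}\frac1{\beta_k}\Bigr)\le C\Bigl(\log K+\frac{pK}{\beta_K}\Bigr). \tag{19}$$

Now take $p^2=c\sqrt{\beta_K}/K$ if $\kappa=1$, and $p^2=c\beta_K/K$ if $\kappa>1$. For small $c$ and large $K$, (18) and (19) give $\xi_{K+1}\le1/(2p)$. All points tested by backtracking in the first $K$ iterations therefore have $0\le\xi\le1/p$.

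**Realizing the run.** Suppose that iteration $k$ is kicked. Steps $k-3,\dots,k$ are then full. Each tests only the next iterate, and each advances $\xi$ by $\gamma_0p$.

By (16), points tested before iteration $k-3$ have $\xi\le\xi_{k-3}+\frac32\gamma_0p$. Points tested after iteration $k$ have $\xi\ge\xi_{k+1}$. So every tested point other than $x_k$ is at distance at least $\gamma_0p$ from $x_k$.

Let $\omega$ be a smooth function supported in the open unit disc and equal to $1$ near the origin. Define

$$f(x)=-\chi(p\xi)+\sum_{\text{kicked }k\le K}(\tilde s_k-s_k)(z-z_k)\,\omega\Bigl(\frac{2(x-x_k)}{\gamma_0p}\Bigr).$$

The terms of the sum have disjoint supports, and $|\tilde s_k-s_k|\le p$. Hence $|f|\le3$, and the first and second derivatives of $f$ are bounded independently of $K$.

At every tested point, $f=-p\xi$. At every iterate, $\nabla f$ includes exactly the prescribed kick. By induction, Algorithm 1 applied to $f$ reproduces the reference run for $K$ iterations. By (16), $\|G_k\|^2\ge p^2/4$ for $k\le K$.

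Finally, $(f(x_k)+3)/\beta_k+A(x_k)^2/2$ is nonincreasing for all $k$, by (3). Thus $A(x_k)^2\le12/\beta_1$, and Assumption 1 holds with $\lambda$ independent of $K$. ∎

## C Proof of Lemma 1

By (4), the multipliers are bounded. On the unit ball around $x_k$, both $A$ and $\mathrm DA$ are bounded, so $\nabla_x\mathcal L_{\beta_k}(\cdot,y_k)$ is $C\beta_k$-Lipschitz there. Also $\|G_k\|\le C\beta_k$. Every $\gamma\le c/\beta_k$ therefore passes (3), which proves the first bound.

By (5), $\nu\|y_k+\beta_kA(x_k)\|\le\|G_k\|+\lambda$. This proves the second bound.

For the third, let $\Psi_k=\mathcal L_{\beta_k}(x_{k+1},y_k)\ge-C$. By (3),

$$\Psi_k\le\Psi_{k-1}-\frac{\gamma_k}2\|G_k\|^2+\frac{\beta_k-\beta_{k-1}}2\|A(x_k)\|^2+\lambda\|y_k-y_{k-1}\|.$$

The first two bounds and (4) show that the third term on the right is at most

$$\frac C{k\beta_k}+\frac Ck\gamma_k\|G_k\|^2.$$

Beyond a constant index, $C/k\le1/4$. The series $\sum1/(k\beta_k)$ and $\sum\|y_k-y_{k-1}\|$ converge, and the earlier iterations contribute a constant. Summation proves the third bound. The last statement follows by restricting the sum to $[K/2,K]$. ∎

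## D Proof of Proposition 1

We have $\mathrm DA\,\mathrm DA^\top=4I+4\operatorname{Diag}(A)$, and the set $\{\|A\|\le1/2\}$ is bounded. It therefore suffices to show that the iterates stay in this set.

Let $M=n\|H\|+\|y_1\|+\sigma_1$. By (4), for all $U$ and $k$,

$$|f(U)+\langle y_k,A(U)\rangle|\le M(1+\|A(U)\|).$$

Put $V_k=(\mathcal L_{\beta_k}(U_k,y_k)+2M)/\beta_k$, so that $V_1\le\frac1{32}+\frac4{64}$. Suppose that $V_k\le1/8$, and let $t=\|A(U_{k+1})\|$. By (3),

$$\tfrac12t^2+M(1-t)/\beta_k\le\tfrac18.$$

Since $M/\beta_k\le1/64$, this excludes $t>1$, and then gives $t\le1/2$.

In particular, $f(U_{k+1})+\langle y_k,A(U_{k+1})\rangle+2M\ge0$. As $\beta_k$ increases, it follows that $V_{k+1}\le V_k+\|y_{k+1}-y_k\|/\beta_1$. These increments total at most $1/64$. By induction, $V_k\le7/64$ for all $k$. ∎

## E Proof of Corollary 1

The upper bounds follow from Lemma 1 and Theorem 1.

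For the lower bounds, consider also $f(z)=\sin z$ and $A(z)=z$, with $z_1=y_1=0$. This instance is isotropic, and it satisfies Assumption 1 by the last paragraph of Appendix B. Here $G_k=\cos z_k+\beta_kz_k$. For large $K$ and $k\le K$, either $|z_k|\ge1/(4\beta_K)$ or $|G_k|\ge1/4$. Thus $R_K\ge c/\beta_K$.

Combining this with Theorem 2, the worst case of $R_K$ is at least

$$c\max\bigl(\beta_K^{-1},\ \beta_K^{1/2}K^{-1/2}\bigr)\ge cK^{-1/3}$$

in general, and at least

$$c\max\bigl(\beta_K^{-1},\ \beta_K^{1/4}K^{-1/2}\bigr)\ge cK^{-2/5}$$

for isotropic constraints. ∎
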